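# Distributed Prescribed Performance Control of Unknown Subcritical Agents over Delayed Time-Varying Networks: A Unit-Gain Protocol and an Exact Connectivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive protocol is proposed that keeps the neighborhood errors of a leader–follower network within prescribed bounds when the links have unknown constant delays of any length and unknown Lipschitz time-varying weights. The in-degrees are bounded above and away from zero, and the leader output is bounded and Lipschitz. The agents may have different orders. Their dynamics are unknown, with positive diagonal input gains and subcritical growth, which includes linear growth. Each controller knows the order of its agent and uses only the neighborhood output error. Its key property is unit asymptotic gain: the speed of the agent exceeds the speed of the signal it follows by at most an arbitrarily small fraction plus a constant. The bounds hold, and all signals are bounded, whenever the worst-case mean number $H$ of hops back to the leader is finite. If $H$ is infinite, some constant formation offset makes the bounds unattainable with bounded outputs under any controller. For agents of linear growth with uniformly bounded data, the inputs are bounded by a polynomial in $H$ that depends on neither the number of agents nor the delays.

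## I. Introduction

Vehicles in a convoy and robots in a formation adjust their motion to a few neighbors. Distributed cooperative control asks when such local adjustments make the whole group follow a leader. In applications the transient matters as much as the steady state, the models are poorly known, and the links are delayed and change with time.

Prescribed performance control [2] and funnel control [3] confine an error between bounds chosen by the designer. Hashim [1] applied this framework to unknown Lipschitz agents of high order on a digraph. His design assumes a fixed graph without delays, a common order, known input matrices, and access to the state and to the derivatives of the neighborhood error. Approximation-free protocols for high order agents are given in [4], [5], and an output feedback version in [6]. Funnel coupling of first order agents is treated in [7], and regulation of agents of relative degree one on a fixed digraph in [8].

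Less is known when only a relative output is available. The design in [10] is tuned with bounds on the graph. The adaptive non-collaborative protocol in [9] needs no such bounds, but it assumes identical linear agents of relative degree one. Derivative-free transient control of a single plant is studied in [11]–[14].

Delays expose a basic obstacle. The usual route to delay-independent consensus is to give each agent gain at most one from its neighbors' outputs to its own [15]. A double integrator under linear error feedback always has gain larger than one [16]. The excess grows exponentially along a chain and destabilizes suitable cycles; see also [17]. Making an agent faster by rescaling time does not reduce the excess.

This paper removes the obstacle with an adaptive controller whose three time scales separate as its gain grows. Under Assumptions 1 and 2 (subcritical growth, positive diagonal input gains, Lipschitz weights, nonvanishing bounded in-degrees, constant delays, and bounded Lipschitz exogenous signals), we prove the following.

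1. While its output is bounded, each agent has unit asymptotic gain from the speed of its target to its own speed (Theorem 1).
2. If the mean hop count $H$ is finite and the errors start within their bounds, they stay there and all signals are bounded (Theorem 2). This covers fixed leader-rooted digraphs with any delays. It also covers jointly connected digraphs when each neighborhood error includes the agent's own recent displacement.
3. Under linear growth and uniform bounds on the data, the inputs are at most polynomial in $H$ (Theorem 3).
4. If $H=\infty$, some constant offset defeats every controller, even a centralized one (Theorem 4).

We know of no earlier protocol with properties 1–3. Several ingredients are borrowed. The error transformation is that of [1], [2]. Input filters are used in [12], [14], and low-and-high gain separation in [10]. Lemma 3 is a variant of the simultaneous Lyapunov inequalities of [18] that admits a zero scaling weight. The new elements are the gain update, which does not disturb the velocity loop however fast it acts, and the estimate that this makes possible.

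Section II gives the notation and the graph quantities. Section III formulates the problem, and Section IV introduces the performance bounds. Section V contains the protocol and the proofs. Section VI gives examples, and Section VII concludes.

## II. Notation and Graph Preliminaries

### A. Notation

The symbol $|\cdot|$ denotes the maximum norm, and $\|w\|_t=\operatorname{ess\,sup}_{[0,t]}|w|$. The vectors $\mathbf e_j$ form the standard basis, $\mathbf 1$ is the vector of ones, and $S$ is the upper shift matrix.

For a vector norm and its induced matrix norm, the logarithmic norm is
$$\nu(A)=\lim_{s\downarrow0}\frac{\|I+sA\|-1}{s}.$$
It is subadditive and positively homogeneous. Along $\dot w=A(t)w+F$, one has $\frac{d}{dt}\|w\|\le\nu(A(t))\|w\|+\|F\|$ almost everywhere.

### B. Delayed time-varying graphs

The followers are $1,\dots,N$, and node $0$ is the leader. Agent $i$ receives the output of node $j$ with weight $a_{ij}(t)\ge0$ and constant delay $\tau_{ij}\in[0,\bar\tau]$. A self-loop is allowed if $\tau_{ii}>0$. Put
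$$d_i=\sum_{j=0}^Na_{ij},\qquad p_{ij}=a_{ij}/d_i .$$
Throughout, the weights are Lipschitz on $[0,\infty)$ and $0<\underline d\le d_i\le\bar d$. Hence $\sum_j|\dot p_{ij}|\le L$ for some $L$.

For functions $w_1,\dots,w_N$ of $t\ge0$, define
$$(\mathcal Aw)_i(t)=\sum_{j\ge1,\ \tau_{ij}\le t}p_{ij}(t)\,w_j(t-\tau_{ij}),\qquad q=\sum_{l\ge0}\mathcal A^l\mathbf 1,\qquad H=\sup_{i,t}q_i(t).\tag{1}$$
Consider the random walk that hops from $(i,t)$ to $(j,t-\tau_{ij})$ with probability $p_{ij}(t)$, and stops at the leader or at a negative time. Then $q_i(t)$ is its expected number of hops. We call $H$ the *mean hop count*.

**Lemma 1.** Let $H<\infty$.

(a) One has $\mathcal Aq=q-\mathbf 1$ and $\mathcal A^l\mathbf 1\le H(1-1/H)^l\mathbf 1$. If $w$ is bounded on $[0,t]$ and $w\le\mathcal Aw+C\mathbf 1$ there, with $C\ge0$, then $w\le Cq$ there.

(b) For $0\le s\le t$, one has $q_i(s)\le q_i(t)+LH^2(t-s)$.

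*Proof.* The identity follows from (1). It gives $\mathcal Aq\le(1-1/H)q$. Since $\mathbf 1\le q\le H\mathbf 1$, iteration proves (a).

For (b), fix $\Delta>0$ and omit the terms with $t<\tau_{ij}\le t+\Delta$ from the identity at time $t+\Delta$. This gives
$$q_i(t+\Delta)\ge1+\sum_{j\ge1,\ \tau_{ij}\le t}p_{ij}(t)\,q_j(t+\Delta-\tau_{ij})-LH\Delta .$$
Thus $w=q-q(\cdot+\Delta)$ satisfies $w\le\mathcal Aw+LH\Delta\mathbf 1$, and (a) applies. ∎

Write $\bar A(t)=[p_{ij}(t)]_{i,j\ge1}$. A digraph is *leader-rooted* if it has a path from node $0$ to every follower.

**Lemma 2.** The mean hop count is finite in each of the following cases.

(a) The weights are constant and the graph is leader-rooted. Then $H\le|(I-\bar A)^{-1}\mathbf 1|$ for all delays.

(b) There are no delays, and $(I-\bar A(t))^{-1}$ exists and is bounded in $t$.

(c) There are $a_*,\tau,T_0>0$ such that $a_{ii}\ge a_*$ and $\tau_{ii}=\tau$ for all $i$, and every interval of length $T_0$ has the following property. The edges whose weights stay at least $a_*$ on some closed subinterval of length $\tau$ form a leader-rooted graph.

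*Proof.* Cases (a) and (b) follow from the Neumann series.

For (c) we use the familiar argument for joint connectivity [19]. Start the walk at time $t$, and put $T_1=T_0+\bar\tau$ and $t_l=t-lT_1$. Suppose first that $t\ge NT_1$. Let $\mathcal S_l$ be the set of nodes reachable at a time in $[t_l,t]$ through edges of weight at least $a_*$, with at most $l$ hops between distinct nodes.

If $0\notin\mathcal S_l$, the graph of the interval $[t_l-T_0,t_l]$ has an edge from a node outside $\mathcal S_l$ to a node in $\mathcal S_l$. By taking self-loops, the walk can visit the latter node while this edge is active. Hence $\mathcal S_{l+1}$ is strictly larger than $\mathcal S_l$, and so $0\in\mathcal S_N$. If $t<NT_1$, self-loops alone reach a negative time.

In both cases the walk stops within $n_0=N+1+\lceil NT_1/\tau\rceil$ hops with probability at least $(a_*/\bar d)^{n_0}$. Therefore $H\le n_0(\bar d/a_*)^{n_0}$. ∎

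## III. Problem Formulation

Agent $i$ has order $M_i\ge1$ and dynamics
$$\begin{aligned}\dot x_i^j&=x_i^{j+1}+f_i^j(t,x_i),\qquad 1\le j<M_i,\\ \dot x_i^{M_i}&=G_i(t,y_i)u_i+f_i^{M_i}(t,x_i),\qquad y_i=x_i^1,\end{aligned}\tag{2}$$
where $x_i^j,u_i\in\mathbb R^P$. The functions $f_i^j$ and $G_i$ are unknown. Define
$$[x]_1=0,\qquad[x]_j=\max_{2\le l\le j}|x^l|^{1/(l-1)} .$$

**Assumption 1 (agents).** Each $f_i^j$ is measurable in $t$ and locally Lipschitz in $x$, locally uniformly in $t$. It is *subcritical*: for all $Y,\vartheta>0$ there is $C_\vartheta$ such that
$$|f_i^j(t,x)|\le\vartheta\,[x]_j^{\,j}+C_\vartheta\qquad\text{for }t\ge0,\ |x^1|\le Y.\tag{3}$$
The matrix $G_i$ is diagonal. On each set $[0,\infty)\times\{|y|\le Y\}$ it is Lipschitz, and its diagonal entries lie between positive constants.

**Remark 1.** Linear growth,
$$|f^j(t,x)|\le\theta\Big(1+\max_{l\le j}|x^l|\Big),\tag{4}$$
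implies (3) with $C_\vartheta=\theta(2+Y)+\theta^j\vartheta^{1-j}$. Thus globally Lipschitz agents of the form in [1] are covered, after multiplying the input by the inverse of their known input matrix. Some growth restriction is expected. For $M\ge2$ and $p>M/(M-1)$, the plant $y^{(M)}=u+(y^{(M-1)})^p$ cannot be globally stabilized by continuous dynamic output feedback [20].

The neighborhood error, with formation offset $c_i$, is
$$e_i(t)=\sum_{j=0}^Na_{ij}(t)\big(y_i(t)-y_j(t-\tau_{ij})-c_i(t)\big)=d_i(t)\big(y_i(t)-r_i(t)\big),\tag{5}$$
where the *target* of agent $i$ is
$$r_i(t)=\sum_{j=0}^Np_{ij}(t)\,y_j(t-\tau_{ij})+c_i(t).$$

**Assumption 2 (network and signals).** The graph is as in Section II-B. The leader output on $[-\bar\tau,\infty)$, the offsets on $[0,\infty)$, and the follower histories on $[-\bar\tau,0]$ are bounded and Lipschitz.

The controller of agent $i$ knows $M_i$ and receives only $e_i$. It knows none of the weights, delays or bounds above.

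## IV. Prescribed Performance

For each agent and channel, choose $\underline\delta,\bar\delta\ge0$ with $\underline\delta+\bar\delta>0$. Choose also a Lipschitz function $\rho$ that lies between two positive constants, for example $\rho(t)=(\rho_0-\rho_\infty)\exp(-\ell t)+\rho_\infty$. The requirement in that channel is
$$-\underline\delta\rho(t)<e(t)<\bar\delta\rho(t),\qquad t\ge0.\tag{6}$$
We assume that (6) holds at $t=0$. The agent can arrange this from its first measurement.

The transformed error, defined channel by channel, is
$$\varepsilon=\frac12\ln\frac{\underline\delta+e/\rho}{\bar\delta-e/\rho},\qquad\text{so that}\qquad\frac{\partial\varepsilon}{\partial(e/\rho)}=\frac{2\cosh^2\varepsilon}{\underline\delta+\bar\delta}.\tag{7}$$
A bound on $\varepsilon$ keeps $e/\rho$ a fixed distance from both boundaries.

## V. Unit-Gain Adaptive Protocol

### A. The control law

We omit the agent index, write $M=M_i$, and put $n=M-1$. Equations that involve $P$-vectors are read channel by channel. For $\alpha\in\mathbb R^n$, let
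$$A_o=S-\alpha\mathbf e_1^\top,\qquad A_c=S-\mathbf e_n(\alpha_n,\dots,\alpha_1).$$

**Lemma 3.** For $n\ge1$ there are $\alpha\in\mathbb R^n$, $c_*\in(0,\tfrac12]$, and norms $|\cdot|_o$ and $|\cdot|_c$ whose logarithmic norms satisfy the following.

(a) $\nu_o(A_o)\le-c_*$. Also $\nu_o(-D)\le-\min\{c_*,D_{11}\}$ for every diagonal $D$ with $D_{11}\in[0,2n]$ and all other diagonal entries in $[\frac12,2n]$.

(b) $\nu_c(A_c)\le-c_*$. Also $\nu_c(-D)\le-c_*$ for every diagonal $D$ with all diagonal entries in $[\frac12,2n]$.

*Proof.* We prove (a) by induction on the dimension, keeping the upper bound $2n$ fixed. In dimension one, take $\alpha=1$ and $c_*=\frac12$.

Let primes denote the objects in one dimension less. Write $w=(w_1,w')$ and set
$$\alpha=\alpha_1(1,\alpha'),\qquad\xi=\alpha_1w_1-w_2,\qquad|w|_o=|w'|_o'+\eta|\xi| .$$
Along $\dot w=A_ow$, we have $\dot w'=A_o'w'-\alpha'\xi$ and $\dot\xi=-\alpha_1\xi-\dot w_2$. Hence
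$$\tfrac{d}{dt}|w|_o\le-(c_*'-\eta C)|w'|_o'-(\eta\alpha_1-C-\eta C)|\xi| .$$
Along $\dot w=-Dw$, we have $\dot\xi=-D_{11}\xi+(D_{22}-D_{11})w_2$. Hence
$$\tfrac{d}{dt}|w|_o\le-(c_*'-\eta C)|w'|_o'-\eta D_{11}|\xi| .$$
The constant $C$ does not depend on $\eta$, $\alpha_1$ or $D$. Choose $\eta C\le c_*'/2$, and then choose $\alpha_1$ large. This proves (a) with $c_*=c_*'/2$.

Let $J$ reverse the coordinates, so that $A_c=JA_o^\top J$. The dual norm $|w|_c=\max_{|v|_o\le1}v^\top Jw$ satisfies $\nu_c(JA^\top J)=\nu_o(A)$ for every $A$. This gives (b). ∎

Fix such an $\alpha$. Fix $\lambda_0\in(0,1]$ so small that
$$\big|(\alpha_j\vartheta^jw_1)_{j=1}^n\big|_c\le\tfrac{c_*}2|w|_c\qquad\text{for all }w\text{ and }0\le\vartheta\le\lambda_0.\tag{8}$$
Both choices depend only on $M$.

The controller has a scalar gain $k$, a set point $o\in\mathbb R^P$, and filter states $\chi_1,\dots,\chi_n\in\mathbb R^P$. Define
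$$\gamma=\frac1{4M^2},\qquad\kappa=k^\gamma,\qquad\lambda=\frac{\lambda_0k}{\kappa},\qquad\mu=k\kappa,$$
$$z=k(o-\varepsilon),\qquad\zeta=\frac{|z|}{\sqrt k},\qquad\psi=\frac{\max\{0,2\zeta-1\}}{1-\zeta}.$$
The protocol is
$$\dot k=k\psi,\qquad\dot o=-o+\psi(\varepsilon-o),\tag{9}$$
$$\begin{aligned}\dot\chi_1&=\chi_2-\alpha_1\lambda\chi_1-\psi(\chi_1-z),\\ \dot\chi_j&=\chi_{j+1}-\alpha_j\lambda^j\chi_1,\qquad2\le j\le n,\qquad\chi_{n+1}:=u,\end{aligned}\tag{10}$$
$$u=\alpha_n\mu^n(z-\chi_1)-\sum_{j=2}^n\alpha_{n+1-j}\,\mu^{n+1-j}\chi_j .\tag{11}$$
For $M=1$ there is no filter, and $u=z$. The initial values are $k(0)=k_0\ge1$, $o(0)=\varepsilon(0)$ and $\chi(0)=0$.

The right-hand side is locally Lipschitz on the open domain where (6) holds, $k>0$ and $\zeta<1$. A *solution* always means one that stays in this domain.

For large $k$ the loop has three separated rates, $\lambda\ll k\ll\mu$. The slow part absorbs the unknown dynamics, and the fast part makes $\chi_1$ follow $z$. At the middle rate the velocity behaves like a first order lag, which has gain one. The set point update in (9) gives
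$$\dot z=-k(\dot\varepsilon+o),\tag{12}$$
in which $\dot k$ does not appear.

### B. A priori bounds

Consider one agent that satisfies Assumption 1 and has error $e=d(t)(y-r)$. Here $d$ is Lipschitz and lies between positive constants, and $r$ is locally Lipschitz. Consider a solution on $[0,T)$ with $|y|\le Y$.

In Sections V-B and V-C, the letter $C$ denotes constants that depend only on the agent, the performance bounds, $k_0$, $x(0)$, $\varepsilon(0)$, $Y$, and the bounds on $d$ and $\dot d$. They do not otherwise depend on $r$ or $T$. Put
$$\Lambda=k\kappa^{1-2M},\qquad\text{so that}\qquad1\le\Lambda\le k/\kappa .$$
We write $\dot G$ for the derivative of $G(t,y(t))$.

**Lemma 4.** On $[0,T)$,
$$|\varepsilon(t)|<\exp(-t)|\varepsilon(0)|+2/\sqrt{k_0},\qquad|o(t)|\le|\varepsilon(0)|+2,\tag{13}$$
$$|\chi_j|\le C\sqrt k\,\mu^{j-1},\qquad|u|\le C\sqrt k\,\mu^n,\tag{14}$$
$$[x]_M+|\dot y|+|\dot G|\le C\Lambda\quad\text{almost everywhere}.\tag{15}$$

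*Proof.* Since $\zeta<1$, we have $|\varepsilon-o|<k^{-1/2}$. Since $\psi=\dot k/k$, equation (9) gives
$$|o(t)|\le\exp(-t)|\varepsilon(0)|+2\big(k_0^{-1/2}-k(t)^{-1/2}\big).$$
This proves (13). For $M=1$, the other claims follow from $|u|<\sqrt k\le\Lambda$.

Let $M\ge2$. Set $\hat\chi_j=\chi_j/(\sqrt k\mu^{j-1})$ and $\hat z=z/\sqrt k$. Then
$$\dot{\hat\chi}=\mu\Big(A_c\hat\chi-\big(\alpha_j(\lambda/\mu)^j\hat\chi_1\big)_j+\alpha_n\mathbf e_n\hat z\Big)-\psi D_0\hat\chi+\psi\mathbf e_1\hat z .$$
The matrix $D_0$ is diagonal. Its first entry is $\frac32$, and its $j$th entry for $j\ge2$ is $\frac12+(j-1)(1+\gamma)$. Lemma 3(b) and (8) give
$$\tfrac{d}{dt}|\hat\chi|_c\le(\mu+\psi)\big(C-\tfrac{c_*}2|\hat\chi|_c\big).$$
Thus $|\hat\chi|\le C$, which proves (14).

For (15), write (2) as $\dot x=Sx+w$. On an interval of length $\Delta$, with all suprema taken over that interval,
$$\max_l\Delta^{l-1}\sup|x^l|\le C_M\Big(\sup|x^1|+\sum_j\Delta^j\sup|w^j|\Big),\tag{16}$$
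where $C_M\ge1$ depends only on $M$. For $\Delta=1$, this follows from variation of constants and the equivalence of norms on polynomials of degree less than $M$. The general case follows by scaling. On an interval $[0,t]$ with $t<\Delta\le1$, variation of constants gives the same estimate with $\sup|x^1|$ replaced by $Y+\Delta|x(0)|$.

Put $Q=\|[x]_M\|_t$, $B=2C_M(Y+1)$ and $\vartheta=1/(MB^M)$. Suppose that $Q\ge B$, and take $\Delta=B/Q$. The left side of (16), maximized over $[0,t]$, is at least $B$. By (3),
$$B\le C_M\Big(Y+1+\Delta\big(|x(0)|+MC_\vartheta\big)+\Delta^M\|Gu\|_t\Big).$$
Hence $\Delta(|x(0)|+MC_\vartheta)+\Delta^M\|Gu\|_t\ge1$. In every case, therefore, $Q\le C(1+\|u\|_t)^{1/M}$.

Since $k$ is nondecreasing, (14) now gives $Q\le Ck^{1-1/(2M)}\kappa=C\Lambda$. Finally, $|\dot y|\le|x^2|+C$ and $|\dot G|\le C(1+|\dot y|)$. ∎

### C. Unit asymptotic gain

**Theorem 1.** In the setting of Section V-B, let $t<T$ and $V=\|\dot r\|_t$.

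(i) Let $V_1,V_2\ge0$ satisfy $|\dot r(s)|\le V_1+V_2(t-s)$ for almost all $s\in[0,t]$. Then, for every $\eta\in(0,1]$,
$$|\dot y(t)|\le V_1+\eta(V+V_2)+C\eta^{-4M^2},\tag{17}$$
where $\dot y(t)$ is evaluated from (2) and $C$ does not depend on $\eta$, $V_1$ or $V_2$. In particular,
$$\|\dot y\|_t\le(1+\eta)\|\dot r\|_t+C\eta^{-4M^2}.$$

(ii) One has $k(t)\le C(1+V)^2$ and $|x(t)|+|u(t)|\le C(1+V)^{2M}$.

(iii) If $\dot r$ is bounded on $[0,T)$, then $\sup_{[0,T)}\zeta<1$.

*Proof.* For $M=1$, define $x^2=Gz$ and omit the variables $\omega$ and $\phi$ below. In all cases $\dot y=x^2+f^1$, with $|f^1|\le C$. By (7), (12) and (13),
$$\dot z=-kR(x^2-h),\qquad|h|\le|\dot r|+C.\tag{18}$$
Here $R$ is diagonal, with entries $2d\cosh^2\varepsilon/((\underline\delta+\bar\delta)\rho)\in[1/C,C]$.

Fix a threshold $K\ge k_0$. The constants $C$ will not depend on it. If $k(t)\le K$, Lemma 4 gives
$$|\dot y(t)|+|z(t)|\le CK.\tag{19}$$
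Otherwise, choose $t_0<t$ with $k(t_0)=K$. On $[t_0,t]$ we have $\kappa\ge K^\gamma$, and
$$\int_{t_0}^t\frac{\psi}{\kappa}\,ds\le\int_K^\infty k^{-1-\gamma}\,dk=\frac{K^{-\gamma}}\gamma.\tag{20}$$
This bound holds however quickly $k$ increases.

*Step 1: scaled variables.* Define
$$\omega_j=\frac{x^{j+1}-G\chi_j}{\lambda^{j-1}}\quad(1\le j\le n),\qquad\phi_1=\kappa(\chi_1-z),\qquad\phi_j=\frac{\kappa\chi_j}{\mu^{j-1}}\quad(2\le j\le n),$$
$$X=\max_{[t_0,t]}|x^2|,\qquad W=\max_{[t_0,t]}\big(1+|x^2|+|\omega|+|\phi|\big).$$
By Lemma 4, together with $\Lambda\le\lambda/\lambda_0$ and $\kappa^{2M}\le\sqrt k$, the quantities $x^2$, $\omega$ and $\phi$ are bounded by $CK$ at $t_0$. Since $G\chi_1=x^2-\omega_1$, on $[t_0,t]$ we have
$$|z|\le CW,\qquad|\chi_j|+|x^{j+1}|\le C\mu^{j-1}W.\tag{21}$$
For $2\le l\le j+1$, estimates (15) and (21) give
$$|x^l|^{(j+1)/(l-1)}\le|x^l|\,[x]_M^{\,j+2-l}\le C\mu^{l-2}\Lambda^{j+2-l}W\le C\mu^{j-1}\Lambda W .$$
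Put $F_j=(f^{j+1}-\dot G\chi_j)/\lambda^j$. Using (3) with $\vartheta=1$, we obtain
$$|F_j|\le\frac{C\mu^{j-1}\Lambda W}{\lambda^j}\le C\kappa^{2j-2M}W\le\frac{CW}\kappa.\tag{22}$$

*Step 2: the slow variables.* The input cancels from the derivative of $\omega$. From (2) and (10),
$$\dot\omega=\lambda\big(A_o\omega+\alpha x^2+F\big)-\psi D_1\omega+\mathbf e_1\frac{\psi}{\kappa}G\phi_1,\tag{23}$$
where $D_1=(1-\gamma)\operatorname{diag}(0,1,\dots,n-1)$. Lemma 3(a) gives $\nu_o(-D_1)\le0$. Therefore
$$\tfrac{d}{dt}|\omega|_o\le\lambda\big(-c_*|\omega|_o+CX+CWK^{-\gamma}\big)+CW\psi/\kappa .$$
By (20),
$$\max_{[t_0,t]}|\omega|\le C\big(K+X+WK^{-\gamma}\big).\tag{24}$$

*Step 3: the fast variables.* From (10), (11) and (18),
$$\dot\phi=\mu\Big(A_c\phi-\big(\alpha_j\kappa(\lambda/\mu)^j\chi_1\big)_j+\mathbf e_1R(x^2-h)\Big)-\psi D_2\phi .$$
The diagonal matrix $D_2$ has first entry $1-\gamma$, and its $j$th entry for $j\ge2$ is $(j-1)(1+\gamma)-\gamma$. We have $\kappa(\lambda/\mu)^j\le1$ and $|\chi_1|\le C(X+|\omega|)$. Thus Lemma 3(b) bounds $|\phi|$ by $C(K+V+X+\max|\omega|)$. Together with (24), this gives
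$$W\le C\big(K+V+X+WK^{-\gamma}\big).\tag{25}$$
For $M=1$, inequality (25) is immediate.

*Step 4: the velocity loop.* Let
$$\sigma=\omega_1+Gz=x^2-G\phi_1/\kappa ,$$
with $\sigma=Gz$ when $M=1$. The first diagonal entry of $D_1$ is zero. Hence (18) and (23) give
$$\dot\sigma=-kGR(x^2-h)+\lambda\big(A_o\omega+\alpha x^2+F\big)_1+\dot Gz+\frac\psi\kappa G\phi_1 .$$
The second and third terms are bounded by $CkW/\kappa$. Substituting $x^2=\sigma+G\phi_1/\kappa$, we find in each channel
$$\dot\sigma=-\Gamma(\sigma-h-F_*)+\frac\psi\kappa G\phi_1,\qquad\Gamma=kGR\ge K/C,\qquad|F_*|\le CWK^{-\gamma}.$$

Let $E(t',s)=\exp(-\int_s^{t'}\Gamma)$. Variation of constants and (20) give, for $t'\in[t_0,t]$ and in each channel,
$$|x^2(t')|\le\int_{t_0}^{t'}\Gamma(s)E(t',s)\,|\dot r(s)|\,ds+CK+CWK^{-\gamma}.\tag{26}$$
The kernel $\Gamma(s)E(t',s)$ is nonnegative and has integral at most one. Hence $X\le V+CK+CWK^{-\gamma}$. By (25), there is a constant $K_1\ge k_0$ such that
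$$W\le C(K+V)\qquad\text{whenever }K\ge K_1.\tag{27}$$

*Step 5: conclusion.* Integration by parts gives
$$\int_{t_0}^t\Gamma(s)E(t,s)(t-s)\,ds\le\int_{t_0}^tE(t,s)\,ds\le C/K .$$
Combining (19), (21), (26) and (27), we obtain for every $K\ge K_1$
$$|\dot y(t)|\le V_1+C(V+V_2)K^{-\gamma}+CK,\qquad|z(t)|\le C(K+V).$$
The choice $K=\max\{K_1,(C/\eta)^{1/\gamma}\}$ proves (i).

The choice $K=K_1$ gives $\|z\|_t\le C(1+V)$. The gain increases only when $k<4|z|^2$, so $k(t)\le\max\{k_0,4\|z\|_t^2\}$. Lemma 4 then gives (ii).

If $\dot r$ is bounded, then (ii) and (18) bound $\dot z$. Therefore $\dot\zeta\le C'-\zeta\psi/2$ almost everywhere, for some constant $C'$. The right side is negative when $\zeta$ is near one, and $\zeta(0)=0$. This proves (iii). ∎

### D. The network

**Theorem 2.** Let Assumptions 1 and 2 hold, let $H<\infty$, and let (6) hold at $t=0$. Suppose that each agent runs (9)–(11) for its own order. Then the closed loop has a unique solution on $[0,\infty)$, and the following hold.

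(i) Every agent satisfies (13), and hence (6).

(ii) All agent states, controller states and inputs are bounded, and every gain $k_i$ converges.

(iii) If the offsets are zero and $V_0$ is the Lipschitz constant of $y_0$, then
$$\limsup_{t\to\infty}|y_i-y_0|\le H\Big(\limsup_{t\to\infty}\max_j\frac{|e_j|}{d_j}+\bar\tau V_0\Big).$$
If there are also no delays, then $|y_i(t)-y_0(t)|\le H\max_j|e_j(t)|/d_j(t)$ for all $t$.

*Proof.* The method of steps gives a unique maximal solution on some interval $[0,T)$. Write $|y|$ and $|\dot y|$ for the vectors with entries $|y_i|$ and $|\dot y_i|$.

By (5) and (6), $|y|\le\mathcal A|y|+C_1\mathbf 1$. The constant $C_1$ bounds the contributions of $e_i/d_i$, the leader, the histories and the offsets. Lemma 1(a) gives $|y_i|\le Y:=C_1H$. Thus Theorem 1 applies to every agent.

Differentiating the target gives
$$|\dot r_i|\le(\mathcal A|\dot y|)_i+C_2\quad\text{almost everywhere},$$
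where $C_2$ is $LY$ plus the Lipschitz constants of the leader, the histories and the offsets. Fix $T'<T$, and put
$$v=\max_i\operatorname*{ess\,sup}_{[0,T']}\frac{|\dot y_i|}{q_i}<\infty .$$
For $t\le T'$ and almost all $s\le t$, Lemma 1 gives
$$|\dot r_i(s)|\le v\big(q_i(s)-1\big)+C_2\le v\big(q_i(t)-1\big)+C_2+vLH^2(t-s).$$
In particular, $\|\dot r_i\|_t\le vH+C_2$. Apply (17) with $\eta=1/(2H+2LH^2)$. With $\bar M=\max_iM_i$, this yields
$$|\dot y_i(t)|\le v\big(q_i(t)-\tfrac12\big)+C_3,\qquad C_3=2C_2+C\eta^{-4\bar M^2}.\tag{28}$$
If $v>2C_3$, then (28) implies $|\dot y_i|/q_i\le v-(v/2-C_3)/H$. This contradicts the definition of $v$. Hence, independently of $T'$,
$$|\dot r_i|\le2C_3H+C_2.\tag{29}$$

By Lemma 4 and Theorem 1(ii) and (iii), all states are bounded and the solution stays away from the boundary of its domain. Therefore $T=\infty$. The gains are monotone and bounded, so they converge. This proves (i) and (ii).

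For (iii), put $\tilde y_i=y_i-y_0$. For $t\ge\bar\tau$, equation (5) gives
$$|\tilde y_i|\le(\mathcal A|\tilde y|)_i+|e_i|/d_i+\bar\tau V_0 .$$
Iterate this inequality $l$ times, let $t\to\infty$, and then let $l\to\infty$ using Lemma 1(a). Without delays, the iteration takes place at a single time. ∎

**Theorem 3.** Fix $\theta\ge1$ and $\bar M$. In addition to the hypotheses of Theorem 2, suppose the following.

- The orders are at most $\bar M$, and (4) holds.
- The diagonal entries of $G_i$, the in-degrees, the functions $\rho$ and the sums $\underline\delta+\bar\delta$ lie in $[1/\theta,\theta]$.
- The functions $G_i$, $\rho$, $y_0$, $c_i$ and the histories are $\theta$-Lipschitz, and $\sum_j|\dot a_{ij}|\le\theta$.
- The quantities $y_0$, $c_i$, the histories, $x_i(0)$, $\varepsilon_i(0)$ and $k_0$ are bounded by $\theta$.

Then there are $\beta=\beta(\bar M)$ and $C=C(\theta,\bar M)$ such that
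$$|u_i(t)|+|x_i(t)|+k_i(t)\le CH^\beta\qquad\text{for all }i\text{ and }t\ge0 .$$
The constants do not depend on $N$, the graph or the delays.

*Proof.* The constants $C_1$ and $L$, and the bounds on $\varepsilon$, $o$ and $R$, depend only on $\theta$. All other dependence on the network in Lemma 4 and Theorem 1 enters through $Y=C_1H$.

In Lemma 4, the numbers $B$ and $1/\vartheta$ are polynomial in $Y$. By Remark 1, so are $C_\vartheta$ and the constant in (3) for $\vartheta=1$. Every later constant, including $K_1$, is bounded by finitely many sums, products and fixed powers of these numbers and of constants depending on $\theta$ and $\bar M$. The number of operations and the powers depend only on $\bar M$.

Thus $C_2$, $C_3$ and the right side of (29) are bounded by polynomials in $H$. Theorem 1(ii) completes the proof. ∎

The next result shows that the condition $H<\infty$ cannot be weakened if all bounded offsets are to be allowed.

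**Theorem 4.** Let the graph be as in Section II-B, with $H=\infty$. For any performance bounds as in Section IV, there is a constant offset for which no bounded outputs $y_0,\dots,y_N$ on $[-\bar\tau,\infty)$ satisfy (6) for all agents and all $t\ge0$.

*Proof.* Work in one channel. By (6), $e_i/d_i\ge-C_4$ for some $C_4$ determined by the performance bounds and $\underline d$. Choose $c_i=C_4+1$. Then (5) gives
$$y_i(t)\ge1+\sum_{j\ge0}p_{ij}(t)\,y_j(t-\tau_{ij}).$$
Suppose that all outputs are bounded by $Y$. The functions $w_i=y_i+Y$ are nonnegative and satisfy $w\ge\mathbf 1+\mathcal Aw$. Iteration gives $w\ge q$. Hence $H\le2Y$, a contradiction. ∎

**Remark 2 (design parameters).** The vector $\alpha$ and the number $\lambda_0$ depend only on the agent's order. Any $k_0\ge1$ is admissible. By (13), it fixes the ultimate bound on the transformed error in advance. Lipschitz measurement errors that are bounded can be absorbed in the offsets. The exponent $\beta$ produced by the proof is large, and we have not tried to reduce it.

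Each agent implements the protocol as follows.

- *Step 1.* Choose the performance bounds and $k_0$, and compute $\alpha$ and $\lambda_0$ from Lemma 3 and (8).
- *Step 2.* Obtain $e_i$, and compute $\varepsilon_i$ from (7).
- *Step 3.* Compute $z$, $\psi$, $\lambda$ and $\mu$, and apply the input (11).
- *Step 4.* Advance (9) and (10), and return to Step 2.

## VI. Examples

The examples are analytical.

**Example 1 (a fixed linear controller fails).** Take two double integrators with the same proper, stabilizing, linear error feedback. Let $\mathcal T$ be the transfer function from target to output. By [16], $|\mathcal T(\mathrm i\omega_0)|>1$ for some $\omega_0>0$.

Agent 1 receives agent 2 with weight $p=|\mathcal T(\mathrm i\omega_0)|^{-2}$ and the leader with weight $1-p$. Agent 2 receives agent 1 with weight one and delay $\tau$. Choose $\tau$ so that
$$p\,\mathcal T(\mathrm i\omega_0)^2\exp(-\mathrm i\omega_0\tau)=1 .$$
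A sinusoidal leader of frequency $\omega_0$ then produces unbounded errors. On the other hand, $H\le2/(1-p)$, so Theorem 2 applies for every $\tau$.

**Example 2 (a chain).** Let each agent receive only its predecessor, with unit weight and no delay. Then $H=N$. Theorem 3 gives inputs polynomial in $N$ for agents of linear growth, whereas identical linear controllers amplify some disturbances of double integrators exponentially in $N$ [16].

Polynomial growth cannot be avoided in the class of Theorem 3. Take $y_i^{(M)}=u_i$, $y_0=0$ and $c_i=2\sin t$, with the requirement $|e_i|<1$. Then $y_N=2N\sin t+\sum_ie_i$. At the times $\pi/2+l\pi$, this output alternates in sign and has modulus at least $N$. Its $M$th difference with step $\pi$ shows that every controller needs
$$\sup|u_N|\ge(2/\pi)^MN .$$

**Example 3 (the agents of [1]).** The two-channel second order agents in Example 2 of [1] grow at most linearly in the velocities when the positions are bounded. They therefore satisfy Assumption 1. Theorem 2 applies to them with arbitrary constant link delays and without velocity measurements, and any of them may be replaced by an admissible agent of another order. The fourth agent in Example 1 of [1] contains a product of the acceleration and the squared velocity. It violates (3) and is not covered.

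## VII. Conclusion

A derivative-free adaptive controller has been shown to give unit asymptotic gain to an unknown subcritical agent of any known order with positive diagonal input gain. Under Assumptions 1 and 2, such agents achieve prescribed performance with bounded signals on every network with finite mean hop count. When arbitrary constant offsets are allowed, that condition is also necessary for the bounds to be attainable with bounded outputs. Under linear growth and uniformly bounded data, the control effort is polynomial in the mean hop count.

The prescribed bounds concern the neighborhood errors. The bound on the error relative to the leader involves $H$ and the delays. Time-varying delays, jumps in the weights, delay in an agent's own undelayed term in (5), and non-Lipschitz measurement noise are not treated. The best exponent in Theorem 3 remains open.

## References

[1] H. A. Hashim, "Distributed adaptive consensus control of high order unknown nonlinear networked systems with guaranteed performance," arXiv:1904.11588, 2019.

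[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[4] C. P. Bechlioulis and G. A. Rovithakis, "Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] I. Katsoukis and G. A. Rovithakis, "A low complexity robust output synchronization protocol with prescribed performance for high-order heterogeneous uncertain MIMO nonlinear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[6] I. Katsoukis and G. A. Rovithakis, "Output feedback prescribed performance state synchronization for leader-following high-order uncertain nonlinear multi-agent systems," *Journal of Automation and Intelligence*.

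[7] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, 2022.

[8] C. Peng and J. Huang, "Cooperative output regulation for a class of uncertain nonlinear multi-agent systems with prescribed performance," arXiv:2612.20939, 2026.

[9] A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

[10] H. F. Grip, A. Saberi, and A. A. Stoorvogel, "Synchronization in networks of minimum-phase, non-introspective agents without exchange of controller states: Homogeneous, heterogeneous, and nonlinear," *Automatica*, vol. 54, 2015.

[11] D. E. Miller and E. J. Davison, "An adaptive controller which provides an arbitrarily good transient and steady-state response," *IEEE Trans. Autom. Control*, vol. 36, 1991.

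[12] A. Ilchmann, E. P. Ryan, and P. Townsend, "Tracking with prescribed transient behavior for nonlinear systems of known relative degree," *SIAM J. Control Optim.*, vol. 46, 2007.

[13] L. Lanza, "Output feedback control with prescribed performance via funnel pre-compensator," arXiv:2202.06791, 2022.

[14] J. Schaa and T. Berger, "Funnel control with input filter for nonlinear systems with arbitrary relative degree," arXiv:2605.19777, 2026.

[15] D. Lee and M. W. Spong, "Agreement with non-uniform information delays," in *Proc. American Control Conference*, 2006.

[16] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[17] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[18] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Syst. Control Lett.*, vol. 53, 2004.

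[19] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[20] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: Examples and counterexamples," *Syst. Control Lett.*, vol. 23, 1994.
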